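# Size-adjusted social aspirations and Walrasian convergence in asymmetric Cournot games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Social comparison is known to drive identical Cournot competitors to the Walrasian outcome. I show that it can do the same when every firm has its own technology. Each firm's aspiration level is its share of total market profit, and shares are revised from past outputs at periodic reviews. Inverse demand is continuous and strictly decreasing, costs are convex on bounded output intervals, and at least two firms never shut down. Under an explicit revision rule, the distribution of play between reviews converges to the Walrasian allocations from every initial state, provided that regret between reviews vanishes. A suitably tuned Roth–Erev rule with a floor and a normalization meets this condition almost surely. If inverse demand is smooth and convex, revenue is concave and costs are strictly convex, firms can simply use the last observed market shares. Adjusting for size is necessary: no nonconstant smooth reinforcement computed from profits alone supports the Walrasian outcome in all markets.

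**Keywords** Cournot competition · Walrasian convergence · Heterogeneous firms · Reinforcement learning · Social comparison

**JEL Classification** C72 · C73 · D43 · D83 · L13

## 1 Introduction

A few firms can end up acting as price takers without intending to. Schaffer (1989) traced this possibility to selection on relative profits. Vega-Redondo (1997) proved that imitating the most profitable firm selects the Walrasian outcome, and Alós-Ferrer and Ania (2005) extended the argument to aggregative games. Fatas et al. (2024) gave theoretical and experimental evidence that a much coarser comparison is enough: firms need only reinforce outputs that earn more than the market average. Their explanation is that the Walrasian output never earns less than that average (Morales and Fernandez-de-Cordoba 2012).

These results concern identical firms. Much of the value of a competitive market, however, lies in dividing production correctly among different firms. Does social comparison achieve that as well?

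The existing answers are mostly negative. Apesteguia et al. (2010) show that the selection result for imitation fails under an arbitrarily small difference in fixed costs. Tanaka (1999) recovers marginal cost pricing with two groups of identical firms that imitate within their own group, so each firm still needs a twin. When comparisons cross cost types, Leininger and Moghadam (2014) find that price may equal a weighted average of unequal marginal costs. Recent work such as Ding et al. (2025) keeps the symmetry assumption.

In this paper I obtain a positive answer by adjusting the comparison for size. Each firm has a *normal output*, an average of what it has produced in the past. Its aspiration level is its share of normal output times total market profit. Equivalently, the firm is satisfied when its profit per unit of size exceeds that of the market. Empirical work on social aspirations commonly uses such scaled measures, for instance the return on assets (Greve 2003). With equal sizes this is exactly the aspiration level of Fatas et al. (2024).

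Proposition 2 is the main result. It allows any continuous, strictly decreasing inverse demand and any convex costs on bounded intervals, with at least two firms that never shut down. If normal outputs follow rule (2) below and regret between reviews vanishes, play converges to the Walrasian allocations. Firms may use different learning rules. They need not know demand, their rivals' outputs or any cost function. The proof rests on one inequality: a review cannot lower the welfare of the normal outputs by more than the firms' total regret.

The other results establish the scope of this finding.

- Under vanishing regret, any revision rule whose shares become correct leads to the Walrasian outcome (Proposition 1).
- With positive minimum outputs and bounds on the slope of demand, there is an explicit rate of convergence (Proposition 3).
- Under curvature conditions on demand and strictly convex costs, last observed market shares can replace rule (2) (Proposition 4).
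- A normalized Roth–Erev rule with a floor and suitable parameters has vanishing regret (Proposition 5).
- Among smooth reinforcements built from own profit, total profit and sizes, only functions of the one proposed here can work in all markets (Proposition 6).

To my knowledge, this is the first global Walrasian convergence theorem for learning by profit comparisons in which no two firms need be alike.

Two other literatures are related. The first studies no-regret learning from *own* profits, which leads to Cournot–Nash play under restrictions on demand (Even-Dar et al. 2009; Nadav and Piliouras 2010). The second studies relative performance incentives. Holmström (1982) uses them to filter common shocks, and Lundgren (1996) uses them to deter collusion. Gradstein (1994) implements efficient outputs through balanced transfers when the designer knows demand and it is a polynomial of low degree.

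Section 2 contains the convergence theorems. Section 3 treats the Roth–Erev rule, Section 4 considers other aspiration levels, and Section 5 concludes. Two computations are deferred to the appendices.

## 2 Convergence theorems

There are $n\ge2$ firms. Firm $i$ chooses $q_i\in X_i=[a_i,b_i]$, where $0\le a_i<b_i$, and $X=\prod_iX_i$. Totals are written in capitals, as in $Q=\sum_iq_i$. The following assumptions hold throughout.

- **(A1)** Inverse demand $p$ is continuous and strictly decreasing on $[\sum_i a_i,\sum_i b_i]$.
- **(A2)** Each cost function $c_i$ is continuous and convex.
- **(A3)** At least two of the $a_i$ are positive.

Assumption (A3) ensures that every firm has an active rival to compare itself with. The two minimum outputs may be arbitrarily small.

Profits are $\pi_i(q)=p(Q)q_i-c_i(q_i)$, and $\Pi=\sum_i\pi_i$. Welfare is the concave function
$$W(q)=\int_{\sum_i a_i}^{Q}p(v)\,dv-\sum_ic_i(q_i),$$
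with maximum $W^*$. An allocation $w$ is *Walrasian* if each $w_i$ maximizes $p(\sum_jw_j)z-c_i(z)$ over $z\in X_i$. The set $\mathcal W$ of Walrasian allocations is the set of maximizers of $W$, as verified in Section 2.2. All its members have the same total $Q^w$.

### 2.1 Learning with a size-adjusted social aspiration level

Given normal outputs $y\in X$, let $s_i=s_i(y)=y_i/Y$. By (A3), $Y>0$ and $s_i<1$. The aspiration level of firm $i$ is $s_i\Pi$, so its reinforcement is
$$R_i(q;y)=\pi_i(q)-s_i\Pi(q).\tag{1}$$
Note that $\sum_iR_i=0$.

Time is divided into review cycles $k=0,1,\dots$. Cycle $k$ lasts $T_k$ periods, during which normal outputs stay at $y^k$. Let $\mu^k$ be the empirical distribution of output profiles in the cycle and $\bar q^k$ its mean. At the review,
$$y_i^{k+1}=s_i(y^k)\,y_i^k+\bigl(1-s_i(y^k)\bigr)\,\bar q_i^k.\tag{2}$$
Thus each firm averages its old normal output with its recent output, and larger firms adjust more slowly. A firm needs to observe $\pi_i$ and $\Pi$ in each period, and $Y$ once per cycle.

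Behavior within a cycle is restricted only through regret. For a probability distribution $\mu$ on $X$, with expectation $E$, define total regret by
$$r(y,\mu)=\sum_i\Bigl(\max_{x_i\in X_i}E\bigl[R_i(x_i,q_{-i};y)-R_i(q;y)\bigr]\Bigr)^+ .$$
This function is continuous when distributions carry the weak topology. It is zero exactly when $\mu$ is a coarse correlated equilibrium of the game (1). Write $r_k=r(y^k,\mu^k)$. *Regret vanishes* if $r_k\to0$.

Since $R_i$ is bounded, regret vanishes under any Hannan consistent rules (Hannan 1957) if $T_0+\dots+T_{k-1}=o(T_k)$. Section 3 gives a reinforcement rule for which much shorter cycles suffice.

*Play converges to the Walrasian outcome* if
$$\int\operatorname{dist}(q,\mathcal W)\,d\mu^k(q)\to0 .$$
In that case price and welfare are close to their competitive levels in all but a vanishing fraction of the periods of a cycle. The results in this section hold path by path. For random rules they therefore hold almost surely whenever their hypotheses do.

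### 2.2 A welfare inequality and the equilibria with correct shares

Fix $y$, write $R_i(\cdot)$ for $R_i(\cdot\,;y)$, and define
$$g_i(z)=p(Y)(z-y_i)-c_i(z)+c_i(y_i),\qquad h(u)=p(Y)-p(Y+u),\qquad H(u)=\int_0^uh(v)\,dv .$$
The function $g_i$ is the gain a price taker would expect from moving to $z$. It is concave and zero at $y_i$, and $y\in\mathcal W$ means that $g_i\le0$ for all $i$. The function $h$ is strictly increasing with $h(0)=0$, so $0<H(u)<uh(u)$ for $u\ne0$.

For $z\in X$ and $u=Z-Y$ we have $\pi_j(z)=\pi_j(y)+g_j(z_j)-h(u)z_j$. Using $y_i=s_iY$ gives (4) below, and (3) is immediate from the definitions:
$$W(z)=W(y)+\sum_jg_j(z_j)-H(u),\tag{3}$$
$$R_i(z)=R_i(y)+g_i(z_i)-s_i\sum_jg_j(z_j)-h(u)\,(z_i-y_i-s_iu).\tag{4}$$

I will also use the following fact:
$$\text{if } g_i(y_i+e)\le e\,h(e)\text{ for all feasible } e,\text{ then } g_i\le0.\tag{5}$$
Indeed, for $\lambda\in(0,1]$ concavity gives $g_i(y_i+e)\le g_i(y_i+\lambda e)/\lambda\le e\,h(\lambda e)$, and the last term tends to zero with $\lambda$. Together, (3) and (5) show that $\mathcal W=\arg\max W$.

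Now fix $\mu$, with mean $\bar q$, and let $y'$ be the revision (2) of $y$. Put
$$d_i=q_i-y_i,\qquad D=\sum_id_i,\qquad D_{-i}=D-d_i,$$
and define
$$\widehat W=\sum_is_i\,E\,W(y_i,q_{-i}),\qquad \psi_i(e,v)=h(v+e)\bigl[s_i(v+e)-e\bigr]-s_iH(v).$$

**Lemma 1** *We have $W(y')\ge\widehat W$. Moreover, for every $x\in X$, with $e_i=x_i-y_i$,*
$$\widehat W-W(y)+r(y,\mu)\ \ge\ \sum_i\Bigl[(1-s_i)g_i(x_i)+E\,\psi_i(e_i,D_{-i})\Bigr].\tag{6}$$
*In particular, $W(y')\ge\widehat W\ge W(y)-r(y,\mu)$.*

*Proof* Rule (2) says that $y'=\sum_is_i\,E(y_i,q_{-i})$. The first claim is therefore Jensen's inequality.

Let $u_i=D_{-i}+e_i$. The reinforcements sum to zero at every profile, so $r(y,\mu)\ge\sum_iE\,R_i(x_i,q_{-i})$. Substitute (4), and use $\sum_iR_i(y)=0$ and $\sum_{i\ne j}s_i=1-s_j$. This gives
$$r(y,\mu)\ge\sum_i(1-s_i)\bigl[g_i(x_i)-Eg_i(q_i)\bigr]+\sum_iE\bigl[h(u_i)(s_iu_i-e_i)\bigr].$$
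By (3),
$$\widehat W-W(y)=\sum_i(1-s_i)Eg_i(q_i)-\sum_is_i\,EH(D_{-i}).$$
Adding the two displays gives (6). For the last claim take $x=y$, and note that $\psi_i(0,v)=s_i[vh(v)-H(v)]\ge0$. $\square$

**Lemma 2** *If $r(y,\mu)=0$ and $W(y')\le W(y)$, then $y\in\mathcal W$ and $\mu$ is the point mass at $y$.*

*Proof* The left side of (6) is nonpositive. Let $I=\{i:s_i>0\}$. Taking $x=y$ shows that $D_{-i}=0$ almost surely for every $i\in I$. Hence $\psi_j(0,D_{-j})=0$ almost surely for every firm $j$.

Consider any firm $i$ with $D_{-i}=0$ almost surely, and take $x=(y_i+e,y_{-i})$. Since $\psi_i(e,0)=-(1-s_i)e\,h(e)$, inequality (6) reduces to
$$(1-s_i)\bigl[g_i(y_i+e)-e\,h(e)\bigr]\le0 .$$
As $s_i<1$, fact (5) gives $g_i\le0$.

Next take $i\in I$. Almost surely $d_i=D$, and (4) gives
$$R_i(y_i,q_{-i})-R_i(q)=(1-s_i)\bigl[D\,h(D)-g_i(q_i)\bigr].$$
The left side has nonpositive expectation, and $g_i\le0$. Therefore $D=0$ almost surely, and $d_i=0$ for all $i\in I$.

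A firm $j\notin I$ has $y_j=0$, so $d_j\ge0$. These $d_j$ sum to $D=0$, so they vanish too. Thus $\mu$ is the point mass at $y$. The second paragraph now applies to every firm, and so $y\in\mathcal W$. $\square$

The lemmas already identify the possible resting points, however the shares are revised.

**Proposition 1**

*(a) If $y\in\mathcal W$, firm $i$ obtains at least $R_i(y;y)$ by producing $y_i$, whatever its rivals do. The profile $y$ is a Nash equilibrium of the game (1).*

*(b) If $r(y,\mu)=0$ and $s(\bar q)=s(y)$, then $\mu$ is the point mass at a Walrasian allocation.*

*(c) Under any revision rule, if regret vanishes and $s(y^k)-s(\bar q^k)\to0$, then play converges to the Walrasian outcome.*

*Proof* (a) By (4),
$$R_i(y_i,q_{-i})-R_i(y)=s_i\Bigl[D_{-i}h(D_{-i})-\sum_{j\ne i}g_j(q_j)\Bigr]\ge0 .$$
If one firm deviates from $y$, no other firm loses. The game is zero-sum, so the deviator cannot gain.

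(b) The game depends on $y$ only through its shares, so we may replace $y$ by $\bar q$. Then $y'=y$, and Lemma 2 applies.

(c) The pairs $(y^k,\mu^k)$ lie in a compact space, and every limit point satisfies the hypotheses of (b). $\square$

Part (a) extends the property found by Morales and Fernandez-de-Cordoba (2012) to unequal firms. It does not by itself yield convergence, because the Walrasian shares depend on costs that the firms do not observe. The shares must be learned too.

### 2.3 Global convergence to the Walrasian outcome

**Lemma 3** *Let $\Lambda:X\to[0,\infty)$ be continuous, and let $y^{k+1}=\Phi(y^k,\mu^k)$ with $\Phi$ continuous. Suppose that $r(y,\mu)=0$ implies $\Lambda(\Phi(y,\mu))<\Lambda(y)$ or $\Lambda(\Phi(y,\mu))=0$. If regret vanishes, then $\Lambda(y^k)\to0$.*

*Proof* Let $\delta=\limsup_k\Lambda(y^k)$. Choose a subsequence along which $\Lambda(y^{k+1})\to\delta$ and $(y^k,\mu^k)\to(y,\mu)$. Then $r(y,\mu)=0$ and $\Lambda(\Phi(y,\mu))=\delta\ge\Lambda(y)$. Hence $\delta=0$. $\square$

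**Proposition 2** *Assume (A1)–(A3), and let normal outputs follow (2) from any $y^0\in X$. If regret vanishes, then $W(y^k)\to W^*$ and play converges to the Walrasian outcome.*

*Proof* Take $\Lambda=W^*-W$ and $\Phi(y,\mu)=y'$. Suppose that $r(y,\mu)=0$ and $\Lambda(y')\ge\Lambda(y)$. Lemma 2 gives $y'=y\in\mathcal W$, so $\Lambda(y')=0$. Lemma 3 therefore yields $W(y^k)\to W^*$.

Any limit point $(y,\mu)$ of $(y^k,\mu^k)$ now has $r(y,\mu)=0$ and $W(y')\le W^*=W(y)$. By Lemma 2, $\mu$ is the point mass at $y\in\mathcal W$. Compactness completes the proof. $\square$

Three features of this result deserve comment. First, it places no restriction on the curvature of demand. The Cournot game may have several pure equilibria or none, and the reinforcements need not be concave in own output.

Second, the limit is efficient in both the level and the division of output. Constant marginal costs and binding capacities are allowed. So are inefficient firms that must be driven to zero output.

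Third, adding a constant to a cost function does not change regret. The differences in fixed costs that upset imitation in Apesteguia et al. (2010) play no role here.

### 2.4 Speed of convergence

Fatas et al. (2024) ask whether asymptotic results say anything about finite horizons. Lemma 1 gives explicit bounds. Let
$$\gamma_k=W^*-W(y^k),\qquad \underline s_i=\min_{y\in X}s_i(y),\qquad \beta=\min_{i,\,y\in X}\bigl(1-s_i(y)\bigr)>0 .$$

**Proposition 3** *Suppose that all $a_i>0$, and that $\ell\le\frac{p(Q)-p(Q')}{Q'-Q}\le L$ for all $Q<Q'$, where $\ell>0$. Let normal outputs follow (2), and let $r_k\le\bar r$ for all $k$.*

*(a) With $C_0=L\sum_i(b_i-a_i)^2/\underline s_i$, every $\theta\in(0,1]$ satisfies*
$$\gamma_k\le e^{-\beta\theta k}\gamma_0+\frac{C_0\theta}{2\beta}+\frac{\bar r}{\beta\theta}.$$

*(b) Suppose each $c_i$ is strongly convex with modulus $m_i>0$. Let $\kappa=\max_iL/(m_i\underline s_i)$ and $\theta=\min\{1,\beta/(2\kappa)\}$. Then*
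$$\gamma_k\le e^{-\beta\theta k/2}\gamma_0+\frac{2\bar r}{\beta\theta}.$$

*(c) The average welfare loss of actual play in cycle $k$ is at most $C_1(\gamma_k+r_k)$, where*
$$C_1=\frac1\beta+\frac{2L}{\ell}\cdot\frac{1+\sum_i1/\underline s_i}{(n-1)^2}.$$

The proof is in Appendix A. Optimizing $\theta$ in (a) gives a loss of order $(\log k)/k+\sqrt{\bar r}$.

Many firms need not mean many reviews. Suppose all output intervals lie in $[a/n,b/n]$ for fixed $0<a<b$. Then $\underline s_i\ge a/(nb)$, $\beta\ge a/(a+b)$ and $C_0\le Lb^3/a$. For fixed $L$ and $\ell$, the constants in (a) and (c) are therefore bounded independently of $n$.

### 2.5 Convergence when firms use their last market share

The weights in (2) are what make the argument work for arbitrary demand. For a standard class of demand functions, which includes linear demand, they can be dropped.

**Proposition 4** *Suppose that $p$ is continuously differentiable and convex, that $Qp(Q)$ is concave, and that costs are strictly convex. Replace (2) by $y^{k+1}=\bar q^k$. If regret vanishes, play converges to the Walrasian outcome.*

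*Proof* Let $w$ be the unique Walrasian allocation, and let $s^*=s(w)$. Define
$$\Lambda(y)=\sum_i\bigl(s_i^*-s_i(y)\bigr)^+=\sum_i\bigl(s_i(y)-s_i^*\bigr)^+ .$$
Suppose that $r(y,\mu)=0$.

I first show that $\bar q$ is a Nash equilibrium of (1), by the argument of Even-Dar et al. (2009) for socially concave games. The function
$$R_i=q_ip(Q)-s_iQp(Q)-(1-s_i)c_i(q_i)+s_i\sum_{j\ne i}c_j(q_j)$$
is convex in $q_{-i}$. Hence, for every $x_i$,
$$ER_i(q)\ge ER_i(x_i,q_{-i})\ge R_i(x_i,\bar q_{-i}).$$
In particular $ER_i(q)\ge R_i(\bar q)$. Both sides sum to zero over $i$, so equality holds for each firm. Thus $\bar q$ is a Nash equilibrium.

Let $\sigma=s(\bar q)$. The first-order condition and the convexity of $c_i$ imply that $\bar q_i$ maximizes $P_iz-c_i(z)$ on $X_i$, where
$$P_i=p(\bar Q)+p'(\bar Q)\,\bar Q\,\frac{\sigma_i-s_i}{1-s_i}.\tag{7}$$
This maximizer is unique and nondecreasing in $P_i$. It equals $w_i$ when $P_i=p(Q^w)$.

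Suppose that $\bar Q\le Q^w$. If $\sigma_i\le s_i$, then $P_i\ge p(\bar Q)\ge p(Q^w)$. It follows that $\bar q_i\ge w_i$, and hence $\sigma_i\ge s_i^*$. So every firm has $\sigma_i>s_i$ or $\sigma_i\ge s_i^*$. No term of the first sum defining $\Lambda$ increases from $y$ to $\bar q$, and every positive term strictly decreases.

Suppose instead that $\bar Q\ge Q^w$. By the symmetric argument, every firm has $\sigma_i<s_i$ or $\sigma_i\le s_i^*$. The same conclusion then holds for the second sum.

Lemma 3 now gives $s(y^k)\to s^*$. Since $\bar q^k=y^{k+1}$, Proposition 1(c) applies. $\square$

## 3 Roth–Erev reinforcement with a size-adjusted aspiration level

The rule studied by Fatas et al. (2024) adds the reinforcement, positive or negative, to the propensity of the chosen output. I add two standard features. Propensities have a floor, as in Erev and Roth (1998), and their total is normalized, as in Arthur (1993).

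Let $B>0$ bound $|R_i|$ on $X\times X$. In a cycle of length $T$, firm $i$ uses $m\ge2$ equally spaced outputs, including both endpoints of $X_i$. Its propensities $A_1,\dots,A_m$ sum to one and are equal at the start of the cycle. Each period it draws output $j$ with probability $A_j$, independently of its rivals given the past. After drawing $J$ and receiving $R_i$, it sets
$$\tilde A_j=\max\Bigl\{\nu,\ A_j+\frac{\alpha R_i}{B}\,\mathbf 1[j=J]\Bigr\},\qquad A_j'=\frac{\tilde A_j}{\sum_l\tilde A_l}.\tag{8}$$
Let $\omega(m)$ be the largest change in $R_i$ caused by moving $q_i$ by at most one grid step. By uniform continuity, $\omega(m)\to0$.

**Proposition 5** *Let $0<\alpha\le\nu/4$, $m\nu\le1/2$ and $\delta\in(0,1)$. Whatever the rivals do, with probability at least $1-\delta$ the firm's average regret in the cycle is at most*
$$\omega(m)+B\left[\frac{\log(2/\nu)}{\alpha T}+\frac{2\alpha}{\nu}+4m\nu+\frac6\nu\sqrt{\frac{\log(m/\delta)}{T}}\right].\tag{9}$$
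*Suppose that $T_k\ge k$, and that in all sufficiently late cycles every firm uses (8) with $m=\lceil T_k^{1/6}\rceil$, $\nu=m^{-2}$ and $\alpha=T_k^{-1/2}$. Then regret vanishes almost surely. Under (A1)–(A3) and rule (2), play therefore converges almost surely to the Walrasian outcome.*

The proof is in Appendix B.

Suppose in addition that the hypotheses of Proposition 3 hold and that costs are Lipschitz. With a constant cycle length $T$ and these parameters, expected regret is $O(T^{-1/6}\sqrt{\log T})$. The recursion behind Proposition 3(a) is linear, so it also holds in expectation. An expected welfare loss below $\varepsilon$ is then reached in a number of periods polynomial in $1/\varepsilon$.

## 4 Other aspiration levels

Consider a duopoly with
$$p=120-Q,\qquad c_1=q_1^2/8,\qquad c_2=q_2^2/2,\qquad X_i=[1,100].$$
The Walrasian allocation is $(80,20)$, at price $20$.

Let firms aspire to the plain market average, so that $s_1=s_2=1/2$ forever. The game is two-player zero-sum and strictly concave in own output, so it has one Nash equilibrium. By (7), that equilibrium is $(160/3,40)$. The first step in the proof of Proposition 4 shows that average outputs converge to it when regret vanishes. The high-cost firm produces twice its efficient output. Its marginal cost is $40$, while the price is $80/3$.

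Now let firms use their last market shares and play the equilibrium in each cycle. By (7), the ratio $t=y_1/y_2$ moves to $t+t(4-t)/(5t+4)$. From equal sizes it runs through $1,4/3,5/3,\dots$ and increases to the Walrasian ratio $4$.

The failure of the plain average is general. Let firm $i$ be reinforced by $F_i(\pi_1,\dots,\pi_n;y)$. Assume that $F_i$ is continuous, is continuously differentiable in profits, and is the same function in all markets on $X$.

Say that $F_i$ *supports competition* if the following holds in every market with linear demand, quadratic costs and a unique, interior Walrasian allocation $w$: when $y=w$, the output $w_i$ maximizes $F_i$ against $w_{-i}$. By continuity, this is necessary for play and normal outputs to converge to $w$ with vanishing regret in each such market.

**Proposition 6** *Suppose that $F_i$ supports competition.*

*(a) If $F_i$ does not depend on $y$, it is constant.*

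*(b) If $F_i$ depends on profits only through $\pi_i$ and $\Pi$, then at each interior $y$ it is a function of $\pi_i-s_i(y)\Pi$.*

*Proof* Fix an interior $y$ and any $v\in\mathbb R^n$. Consider the market
$$p(Q)=P+Y-Q,\qquad c_j(z)=Pz+\tfrac M2(z-y_j)^2-v_j .$$
Take $M$ large, and then $P$ large, so that prices are positive and costs are positive and increasing. The unique Walrasian allocation is $y$, and profits there equal $v$.

At $y$ we have $\partial\pi_j/\partial q_i=-y_j$ for every $j$, including $j=i$. The first-order condition of firm $i$ is therefore
$$\sum_jy_j\,\frac{\partial F_i}{\partial\pi_j}(v;y)=0 .$$

In case (a) this holds for an open set of vectors $y$, so the gradient of $F_i$ is zero at every $v$.

In case (b), regard $F_i$ as a function of $(\pi_i,\Pi)$. The condition becomes $s_i\,\partial F_i/\partial\pi_i+\partial F_i/\partial\Pi=0$ everywhere. Hence $F_i$ is constant on each line where $\pi_i-s_i\Pi$ is constant. $\square$

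The intuition is simple. A change in price moves each firm's profit in proportion to its output. Subtracting the right share of market profit cancels this effect, including the part caused by the firm's own decision. What remains is the incentive of a price taker.

## 5 Conclusions

The link between social comparison and competition does not depend on firms being identical. With convex costs, downward-sloping demand and two firms that stay active, firms that learn with vanishing regret from their size-adjusted profit, and revise their sizes by (2), find both the competitive price and the efficient division of output. The market average of Fatas et al. (2024) is the equal-size case of this aspiration level.

The analysis has limits. Convergence refers to frequencies of play within cycles, so occasional experiments may continue. The results do not cover win-stay, lose-switch or the unnormalized Roth–Erev rule, and they exclude nonconvex costs. I do not know whether the curvature conditions in Proposition 4 can be removed.

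The theory also suggests an experiment. With unequal costs, reporting average profit should cause high-cost firms to overproduce, as in Section 4. Reporting each firm's share of total profit, with shares revised over time, should remove that distortion.

## Appendix A. Proof of Proposition 3

*A bound on $\psi_i$.* Put $u=v+e$. Since $h$ is increasing and $L$-Lipschitz,
$$H(v)\le H(u)-e\,h(u)+\frac{Le^2}2,\qquad uh(u)-H(u)\ge\frac{h(u)^2}{2L}.$$
For the second inequality with $u>0$, integrate $h(u)-h(t)\ge\max\{0,h(u)-Lt\}$ over $t\in[0,u]$, noting that $u\ge h(u)/L$. The case $u<0$ is symmetric. Therefore
$$\psi_i(e,v)\ge\frac{s_ih(u)^2}{2L}-(1-s_i)e\,h(u)-\frac{s_iLe^2}{2}\ge-\frac{Le^2}{2s_i}\bigl[(1-s_i)^2+s_i^2\bigr]\ge-\frac{Le^2}{2s_i}.$$

*Parts (a) and (b).* The argument follows the usual analysis of the method of Frank and Wolfe (1956). Fix $w\in\mathcal W$, let $y=y^k$, and choose
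$$x_i=y_i+\frac{\beta\theta}{1-s_i}(w_i-y_i).$$
This point is feasible, and $|e_i|\le\theta|w_i-y_i|$. Concavity gives $(1-s_i)g_i(x_i)\ge\beta\theta g_i(w_i)$, and (3) gives $\sum_ig_i(w_i)\ge\gamma_k$. Lemma 1 then yields
$$\gamma_{k+1}\le(1-\beta\theta)\gamma_k+\frac{L\theta^2}{2}\sum_i\frac{(w_i-y_i)^2}{\underline s_i}+r_k.\tag{10}$$
The middle term is at most $C_0\theta^2/2$, and iteration proves (a).

Applying (3) with base point $w$ gives, for every $z\in X$,
$$W^*-W(z)=\sum_j\lambda_j(z_j)+H^*(Z-Q^w).\tag{11}$$
Here $-\lambda_j$ and $H^*$ are the functions $g_j$ and $H$ at $w$. Thus $\lambda_j\ge0$ and $\ell u^2/2\le H^*(u)\le Lu^2/2$.

Under strong convexity, $\lambda_j(z_j)\ge m_j(z_j-w_j)^2/2$. The middle term of (10) is then at most $\kappa\theta^2\gamma_k\le\beta\theta\gamma_k/2$. Iteration proves (b).

*Part (c).* Let $G=\gamma_k+r_k$, and take expectations under $\mu^k$. Lemma 1 gives
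$$\sum_is_i\,E\bigl[W^*-W(y_i,q_{-i})\bigr]\le G .$$
Put $v_i=y_i+\sum_{j\ne i}q_j-Q^w$ and $v_0=Y-Q^w$. By (11),
$$\beta\sum_jE\lambda_j(q_j)\le G,\qquad\sum_is_iEv_i^2\le\frac{2G}\ell,\qquad v_0^2\le\frac{2G}\ell .$$
Since $(n-1)(Q-Q^w)=\sum_{i=1}^nv_i-v_0$, the Cauchy–Schwarz inequality gives
$$(n-1)^2E(Q-Q^w)^2\le\Bigl(1+\sum_i1/s_i\Bigr)\frac{4G}{\ell}.$$
Substituting these bounds into (11) at $z=q$ proves (c). $\square$

## Appendix B. Proof of Proposition 5

The proof tracks the logarithm of a choice probability, in the spirit of Auer et al. (2002) and Beggs (2005). Write $\rho=R_i/B\in[-1,1]$. The normalizing sum in (8) equals $1+\alpha\rho+N$, where
$$N=\sum_j\bigl(\nu-A_j-\alpha\rho\,\mathbf 1[j=J]\bigr)^+ .$$

*The floor.* I claim that $A_j\ge\nu/(1+2\alpha)\ge\nu/2$ at all times. This holds initially. If it holds now, then $(\nu-A_j)^+\le2\alpha\nu$ for all $j$. The normalizing sum is then at most $1+2\alpha m\nu+\alpha\le1+2\alpha$, so the claim holds in the next period.

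It follows that
$$N\le2\alpha m\nu+\alpha\,\mathbf 1[A_J<\nu+\alpha]\le2\alpha .$$
Condition on the past and on the rivals' current outputs. The event $A_J<\nu+\alpha$ has probability at most $m(\nu+\alpha)\le2m\nu$. Hence $EN\le4\alpha m\nu$.

*Regret against a grid point.* Fix $j$. Let $\rho_j$ be the normalized reinforcement that output $j$ would have earned in the current period. Put $v=\alpha\rho\,\mathbf 1[J=j]/A_j$, so that $|v|\le2\alpha/\nu\le1/2$. Then
$$\log A_j'-\log A_j\ge v-v^2-\alpha\rho-N .$$
Rearranging,
$$\rho_j-\rho\le\frac{\log A_j'-\log A_j}{\alpha}+M,\qquad M=\rho_j-\frac v\alpha+\frac{v^2}\alpha+\frac N\alpha .$$
Under the same conditioning, $E[v/\alpha]=\rho_j$ and $E[v^2/\alpha]\le2\alpha/\nu$. Therefore $EM\le2\alpha/\nu+4m\nu$. Also, since $\nu\le1/4$,
$$|M|\le1+\frac2\nu+\frac1\nu+2\le\frac4\nu .$$

Sum over the cycle. The logarithmic increments add up to at most $\log(2/\nu)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/m$,
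$$\sum_tM_t\le T\Bigl(\frac{2\alpha}\nu+4m\nu\Bigr)+\frac6\nu\sqrt{T\log(m/\delta)} .$$
A union bound over $j$ covers all grid points. Adding $\omega(m)$ covers the outputs off the grid, which proves (9).

*Almost sure convergence.* The stated parameters satisfy the restrictions when $T_k$ is large. With $\delta=T_k^{-2}$, the bracket in (9) is $O(T_k^{-1/6}\sqrt{\log T_k})$. The failure probabilities are summable because $T_k\ge k$. The Borel–Cantelli lemma gives $r_k\to0$ almost surely, and Proposition 2 applies. $\square$
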